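# Fitting a mixture of Markov jump processes: a polynomial-time approximation scheme for two absorbing regimes, and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a mixture of Markov jump processes, with unconstrained intensity matrices and mixing distributions that depend on the initial state, can be fitted in time polynomial in the number of states. For two regimes observed until absorption and any fixed $\varepsilon>0$, we construct an estimator that returns a two-regime mixture within total variation distance $\varepsilon$ of the true one. Its sample size and running time are polynomial in the number of states and in the product of given bounds on the exit rates and the mean absorption times. The degree of the polynomial is exponential in $1/\varepsilon$. No separation, rank, ergodicity or identifiability condition is needed. Unless NP = RP, the result fails for three regimes, for a mixing distribution constrained to be the same in all initial states, and for realizations censored at a fixed time. Under the same assumption, the running time cannot be made polynomial in $1/\varepsilon$, and the likelihood of a censored two-regime mixture cannot be approximately maximized in polynomial time, even on data generated by the model.

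**Keywords:** mixture of Markov jump processes, absorbing states, EM algorithm, proper learning, computational complexity

## 1 Introduction

This paper studies when a general mixture of Markov jump processes can be fitted to its own realizations in polynomial time. The general mixture (g-mixture) was introduced by Frydman and Surya (2021). It extends the mixture of Frydman (2005) and the mover-stayer model of Blumen et al. (1955), and its purpose is to describe a heterogeneous population by a few Markov subpopulations. Its asymptotic theory concerns the global maximizer of the likelihood. The EM algorithm need not find that maximizer, and exhaustive search takes time exponential in the number of states.

We show that the answer depends on features of the model and of the study design that make little difference to the likelihood formula. Two regimes, with mixing distributions depending on the initial state and with realizations followed to absorption, can be fitted to any fixed accuracy in polynomial time. Adding a third regime, tying the mixing distributions together, or censoring at a fixed time makes the problem NP-hard.

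To define the model, let $E$ be the set of non-absorbing states, $\Delta$ the set of absorbing states, and $w=|E\cup\Delta|$. A realization starts in $i\in E$ with probability $\pi_i$ and is assigned regime $m\in\{1,\dots,M\}$ with probability $\phi_{i,m}$. It then evolves with intensity matrix $Q_m=(q_{ij,m})$. The regime is hidden. The path is observed on $[0,T]$, where $T$ is a fixed time or the absorption time. We write $\theta=(\pi,\phi,Q_1,\dots,Q_M)$, and $\mathbb P_\theta$ for the law of the observed path.

The algorithms with guarantees that we know for fitting such mixtures need structural assumptions. Gupta et al. (2016) and Spaeh and Tsourakakis (2023) recover discrete-time regimes from three consecutive states under rank conditions. Spaeh and Tsourakakis (2024) treat continuous time by discretization. Kausik et al. (2023) and Lee et al. (2025) cluster long realizations of separated ergodic chains.

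Results free of such conditions are known for independent coordinates. Freund and Mansour (1999) and Cryan et al. (2001) treat two product distributions. Feldman et al. (2008) fit any fixed number in time polynomial in the dimension and in $1/\varepsilon$; see also Chen and Moitra (2019). Theorem 3 below shows that the analogue for Markov processes fails already for two regimes, unless NP = RP. Abe and Warmuth (1992) proved that likelihood maximization for probabilistic automata is hard on arbitrary data. Here the data come from the model.

The estimator ends with one M-step of the EM algorithm, but its regime weights come from linear programs. At a state where past and future are dependent, a division of the population into two regimes is described by a $2\times2$ matrix $Z$ with trace zero and $Z^2=I$. Agreement between different states is a linear condition. Every traceless $2\times2$ matrix satisfies $Z^2=-(\det Z)I$, and agreement forces the determinants to be equal. The nonlinear condition therefore has to be imposed at only one state of each connected group. The main difficulty is that the dependence can have every order of magnitude. We create a gap between strong and weak dependence by forbidding some rarely used transitions.

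Several ingredients are borrowed. Guessing a few parameters and solving linear equations for the others is the method of Feldman et al. (2008). Grouping variables by thresholds on their dependence appears in Cryan et al. (2001). Linear consistency equations between states are used by Gupta et al. (2016). The choice of scale is a shifting argument in the manner of Baker (1994), and the three-regime reduction adapts the coloring argument of Pitt and Valiant (1988).

Section 2 states the results and passes to discrete time. Section 3 studies the past and future at one state. Section 4 constructs the estimator, Section 5 proves the negative results, and Section 6 contains concluding remarks.

## 2 The fitting problem

### 2.1 Main results

An estimator *fits a model to accuracy* $\varepsilon$ if, for every true value $\theta^0$, it uses independent realizations to return $\widehat\theta$ in the same model such that
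$$d_{TV}(\mathbb P_{\widehat\theta},\mathbb P_{\theta^0})\le\varepsilon$$
with probability at least $2/3$. "The same model" refers to the number of regimes and to any constraint on $\phi$. Estimators may be randomized, and real numbers are handled to polynomially many digits. The running time includes reading the data, so it also bounds the sample size.

Let $\lambda$ be a known bound on the true exit rates. For fixed $T$, put $\Lambda=\lambda T$. When $T$ is the absorption time, put $\Lambda=\lambda\bar t$, where $\bar t$ is a known bound on the true mean time to absorption from every state in every regime.

**Theorem 1.** *Let $M=2$, let $T$ be the absorption time, and let $0<\varepsilon<1/2$. The g-mixture can be fitted to accuracy $\varepsilon$ in time $(w\Lambda/\varepsilon)^{2^{O(1/\varepsilon)}}$.*

The assumption NP $\ne$ RP below says that NP-complete problems have no randomized polynomial-time algorithms.

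**Theorem 2.** *Assume NP $\ne$ RP. There is an absolute constant $\varepsilon_0>0$ such that none of the following models can be fitted to accuracy $\varepsilon_0$ in time polynomial in $w$ and $\Lambda$:*

*(i) $M=3$, with $T$ the absorption time;*

*(ii) $M=2$, with $T$ the absorption time and $\phi_{i,m}$ constrained not to depend on $i$;*

*(iii) $M=2$, with $T$ a fixed time given as part of the input.*

**Theorem 3.** *Assume NP $\ne$ RP. The model of Theorem 1 cannot be fitted to accuracy $\varepsilon$ in time polynomial in $w$, $\Lambda$ and $1/\varepsilon$.*

**Corollary 1.** *Assume NP $\ne$ RP. Consider two-regime g-mixtures with intensities in $[0,1]$, observed up to a fixed time $T$, and let $L$ be the likelihood of $K$ realizations. There is $c>0$ such that no algorithm running in time polynomial in $w,T,K$ returns, for every $\theta^0$ and $K$ and with probability at least $3/4$, a mixture of this kind with $\log L(\widehat\theta)\ge\log L(\theta^0)-cK$.*

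The corollary applies in particular to the EM algorithm on this parameter set, with polynomially many iterations and efficiently computed restarts.

### 2.2 Reduction to discrete time

In Sections 2.2–4, a *path* is a sequence $x=(o,x_1,\dots,x_n,\dagger)$. Here $o$ and $\dagger$ are an artificial source and sink, and $|x|=n$. Consecutive pairs are called *edges*. A *Markov measure* has the form
$$\nu(x)=a(x_1)\,p(x_1,x_2)\cdots p(x_n,\dagger),$$
where $a\ge0$ and $p$ is a transition matrix.

**Proposition 1.** *Let $P=\nu_1+\nu_2$ be a probability measure, where $\nu_1,\nu_2$ are Markov measures whose transition matrices $p_1,p_2$ and initial weights use a given set of admissible edges. Let $H\ge2$ bound the number of states, $1/\varepsilon$, and the mean number of steps to $\dagger$ from every state under $p_1$ and $p_2$. In time $H^{2^{O(1/\varepsilon)}}$ one can compute a probability measure of the same form, with positive weights on exactly the admissible edges, that is within total variation distance $\varepsilon$ of $P$ with probability at least $2/3$.*

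Taking pairs (wave, state) as states, the proposition also covers two time-inhomogeneous Markov chains observed over a given number of panel waves.

**Proof of Theorem 1.** Put $h=\varepsilon/(\lambda\Lambda)$. Replace a sojourn of length $t$ in $k\in E$ by $\lceil t/h\rceil$ copies of $k$, and write the absorbing state once. A regime with exit rates $q_k$ becomes a Markov chain with
$$p(k,k)=e^{-q_kh},\qquad p(k,l)=(1-e^{-q_kh})\,q_{kl}/q_k .$$
Its mean length is at most $\Lambda^2/\varepsilon+\Lambda+1$. Apply Proposition 1 and invert these formulas to obtain $\widehat Q_1,\widehat Q_2$. The initial weights give $\widehat\pi_i\widehat\phi_{i,m}$.

Map a discrete path back by replacing $j$ copies of a state with a sojourn uniform on $((j-1)h,jh]$. Given the regime and the sequence of states, the fractional part of an actual sojourn is independent of $j$. It has density at least $e^{-q_kh}$ with respect to the uniform law. Hence, for any $\theta$, the round trip changes $\mathbb P_\theta$ in total variation by at most
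$$\mathbb E_\theta\Big[1-\prod_{\text{sojourns}} e^{-q_kh}\Big]=\mathbb P_\theta\{\text{some sojourn is at most }h\}.$$
For $\theta^0$ this is at most $\Lambda\lambda h=\varepsilon$. The event is determined by the discrete path, so for $\widehat\theta$ its probability is at most $2\varepsilon$. The total error is at most $4\varepsilon$, and we rescale $\varepsilon$. ∎

## 3 The past and the future at a state

We work under the assumptions of Proposition 1. The letter $C$ denotes absolute constants that may change from line to line. We write $\|\cdot\|$ for the sum of absolute values, $\mu[f]$ for $\sum\mu f$, and $N_e$ for the number of uses of edge $e$.

From every state, the number of remaining steps has moments of each fixed order at most $H^C$. By the Cauchy–Schwarz inequality,
$$\sum_{x\in F}|x|P(x)\le H^CP(F)^{1/2}\quad\text{for every event }F. \tag{1}$$
By Chebyshev's inequality, every expectation used below can be estimated to accuracy $\xi$, with failure probability at most $\xi$, from $(H/\xi)^C$ fresh realizations.

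### 3.1 Stability of the M-step

A *visit* to $k$ is a pair $(u,v)$, where the *past* $u$ leads from $o$ to $k$ and the *future* $v$ leads from $k$ to $\dagger$. Both include $k$. For a measure $\mu$ on paths, put $\mu^k(u,v)=\mu(uv)$ and
$$\delta_k(\mu)=\inf_{f,g}\|\mu^k-f\otimes g\| .$$
For nonnegative numbers $y(e)$, let $\mathcal M(y)$ be the Markov measure with initial weights $y(o,k)$ and transition probabilities $p(k,l)=y(k,l)/\sum_jy(k,j)$. A row with sum zero is chosen arbitrarily.

**Lemma 1.** *If $\mu\ge0$ and $\mu[|x|]<\infty$, then*
$$\|\mu-\mathcal M(y)\|\le4\sum_k\delta_k(\mu)+2\sum_e\big|y(e)-\mu[N_e]\big| .$$

**Proof.** In the definition of $\delta_k$ we may take $f\ge0$ and $g$ a probability. Replacing $f$ by the first marginal of $\mu^k$ at most doubles the error. Replacing $g$ by the normalized second marginal at most doubles it again. Thus $\mu^k$ is within $4\delta_k$ of the normalized product of its marginals.

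Let $\mu_t$ draw its first $t$ edges from $\mu$ and continue according to $p$, with $\mu_0=\mathcal M(y)$. Write $\mu(u)$ for the mass of paths beginning with $u$. Then
$$\sum_{t\ge0}\|\mu_{t+1}-\mu_t\|\le\sum_l|y(o,l)-\mu[N_{ol}]|+\sum_k\sum_{u\text{ ending at }k}\sum_l|\mu(ul)-\mu(u)p(k,l)|.$$
The term for $k$ is at most $4\delta_k+\sum_l\big|\mu[N_{kl}]-\|\mu^k\|\,p(k,l)\big|$. The last sum is at most $2\sum_l|y(k,l)-\mu[N_{kl}]|$. Since $\mu_t\to\mu$ pointwise, Fatou's lemma completes the proof. ∎

### 3.2 Dependence between past and future

Let $\alpha_m(u)$ be the $\nu_m$-mass of paths beginning with $u$, and $\beta_m(v)$ the probability of $v$ under $p_m$. With column vectors $\alpha=(\alpha_1,\alpha_2)^\top$ and $\beta=(\beta_1,\beta_2)^\top$,
$$P^k(u,v)=\alpha(u)^\top\beta(v).$$
At a state $k$ put $n_m=\|\alpha_m\|$, $n=n_1+n_2$ and $\bar\alpha_m=\alpha_m/n_m$. Thus $n$ is the expected number of visits, and $n\le H\,P\{k\text{ is visited}\}$. Define
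$$\sigma_k=\|\bar\alpha_1-\bar\alpha_2\|,\qquad\tau_k=\|\beta_1-\beta_2\|,\qquad\kappa_k=n_1n_2\sigma_k\tau_k\le n^2,$$
with the convention $\sigma_k=\tau_k=2$ if $n_1n_2=0$. For $n>0$ let $\bar\alpha=(\alpha_1+\alpha_2)/n$ and $\bar\beta=(n_1\beta_1+n_2\beta_2)/n$. Direct calculation gives
$$\|P^k-n\,\bar\alpha\otimes\bar\beta\|=\kappa_k/n\le\kappa_k^{1/2}, \tag{2}$$
$$\|\alpha_m-n_m\bar\alpha\|=n_1n_2\sigma_k/n,\qquad n_m\|\beta_m-\bar\beta\|=n_1n_2\tau_k/n . \tag{3}$$
An estimable substitute for $\kappa_k$ is
$$d_k=\max_{e,e'}\Big|n\,P^k[N_e(u)N_{e'}(v)]-P^k[N_e(u)]\,P^k[N_{e'}(v)]\Big| .$$

Write $i\prec k$ for the event that the path visits $i$ and, then or later, visits $k$. Either end may be a set of states. The strong Markov property gives
$$\nu_m\{i\prec l\}\ge\nu_m\{i\prec k\}\,\nu_m\{k\prec l\}\quad\text{for every state }k. \tag{4}$$

**Lemma 2.**

*(a) $H^{-C}\kappa_k\le d_k\le H^C\kappa_k^{1/2}$.*

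*(b) $\sigma_k\ge P\{i\prec k\}\,\sigma_i/(2H)$ and $\tau_k\ge P\{k\prec j\}\,\tau_j/(2H)$.*

*(c) For every $2\times2$ matrix $Z$, with $u$ ranging over pasts at $i$ and $v$ over futures at $j$,*
$$\kappa_i\kappa_j\|Z\|\le H^C\sum_{u,v}|\alpha(u)^\top Z\beta(v)| .$$

**Proof.** (a) The expression in $d_k$ equals $n_1n_2\,(\bar\alpha_1-\bar\alpha_2)[N_e]\,(\beta_1-\beta_2)[N_{e'}]$. The upper bound follows by Cauchy–Schwarz.

For the lower bound, regard pasts and futures as paths by adding the edge $(k,\dagger)$ or $(o,k)$. The measures $\bar\alpha_m$ and $\beta_m$ are products over edges, so all their defects $\delta_j$ vanish. Lemma 1 then gives $\sigma_k\le2\sum_e|(\bar\alpha_1-\bar\alpha_2)[N_e]|$, and likewise for $\tau_k$.

(b) Assume $n_1(k)n_2(k)>0$. Under $\bar\alpha_m$ at $k$, let $h_m$ be the probability that the past visits $i$. Then $\max_m h_m\ge P\{i\prec k\}/H$. The segment up to the last visit to $i$ has law $h_m\bar\alpha^i_m$, where the superscript indicates the state. Hence
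$$\sigma_k\ge\|h_1\bar\alpha_1^i-h_2\bar\alpha_2^i\|\ge\max\big\{|h_1-h_2|,\ \sigma_i\max_m h_m-|h_1-h_2|\big\}\ge\tfrac12\sigma_i\max_m h_m .$$
The same bound holds when only one regime visits $i$. For $\tau_k$, use the segment after the first visit to $j$.

(c) Let $a$ be the matrix with columns $\alpha[1]$ and $\alpha[1_{\{\bar\alpha_1>\bar\alpha_2\}}]$ at $i$. Let $b$ have columns $\beta[1]$ and $\beta[1_{\{\beta_1>\beta_2\}}]$ at $j$. Their entries are at most $H$, while $|\det a|=n_1n_2\sigma_i/2$ and $|\det b|=\tau_j/2$. Each entry of $a^\top Zb$ is bounded by the sum in the statement. Inverting $a$ and $b$ proves the claim. ∎

### 3.3 Estimation at one state

Where the dependence is appreciable, $\alpha$ and $\beta$ can be estimated up to an unknown change of basis.

**Lemma 3.** *Let $0<\xi<\rho\le1/H$ and $d_k\ge\rho/2$. In time $\xi^{-C}$, with probability at least $1-\xi$, one can compute pairs of measures $\tilde\alpha,\tilde\beta$ such that*
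$$\|\tilde\alpha^\top G-\alpha^\top\|+\|G^{-1}\tilde\beta-\beta\|\le\xi$$
*for some matrix $G$ with $\|G\|,\|G^{-1}\|\le\rho^{-C}$. The measures have mass at most $H^C$. They can be evaluated in polynomial time and simulated in expected time $\xi^{-C}$.*

**Proof.** Choose $e,e'$ attaining $d_k$ up to a factor of two. For every edge $f$,
$$P^k[N_f(u)]=\sum_m\alpha_m[N_f],\qquad P^k[N_f(u)N_{e'}(v)]=\sum_m\beta_m[N_{e'}]\,\alpha_m[N_f],$$
$$P^k[N_f(v)]=\sum_mn_m\beta_m[N_f],\qquad P^k[N_e(u)N_f(v)]=\sum_m\alpha_m[N_e]\,\beta_m[N_f].$$
Given the six numbers $n_m,\alpha_m[N_e],\beta_m[N_{e'}]$, each line is a $2\times2$ linear system. The product of the two determinants has modulus at least $d_k/2$, so each has modulus at least $\rho^C$.

Let $\xi_1$ be a large fixed power of $\xi$. Try all values of the six numbers on a grid in $[0,H^C]$ of mesh $\xi_1^2$, skipping singular systems. For each grid point, solve the systems with left sides estimated to the same accuracy, and truncate the solutions to $[0,H^C]$. Add $\xi_1$ to every edge into $\dagger$, which bounds the mean lengths, and apply $\mathcal M$. Discard pasts that do not end at $k$. By Lemma 1, some candidate satisfies
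$$\|\tilde\alpha^\top\tilde\beta-P^k\|\le H^C\xi_1 . \tag{5}$$

Select a candidate by the minimum distance method (Devroye and Lugosi, 2001). For each pair of candidates, take the set on which the first exceeds the second, and its complement. Estimate the masses of these sets under $P^k$ from data and under the candidates by simulation. Choose the candidate with the smallest maximal discrepancy. The distance between two candidates is the sum of their differences on their own two sets, so the selected one satisfies (5) with a larger $C$.

Take $a,b$ as in Lemma 2(c), with $i=j=k$. Let $\tilde a,\tilde b$ be the integrals of the same test functions under $\tilde\alpha,\tilde\beta$. Put $G=\tilde bb^{-1}$ and $G'=(a^\top)^{-1}\tilde a^\top$. Integrating (5) over $v$, over $u$, and over both shows that $\tilde\alpha^\top G-\alpha^\top$, $G'\tilde\beta-\beta$ and $G'G-I$ have norms at most $\xi_1\rho^{-C}$. Since $\|G\|,\|G'\|\le\rho^{-C}$, the result follows. ∎

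## 4 The estimator for two regimes

Put $\rho_r=H^{-A^{r+1}}$, where $A$ is an absolute constant chosen large compared with all the constants $C$. Then $\rho_{r+1}=\rho_r^A$, and each fixed positive power of $\rho_{r+1}$ used below absorbs factors $\rho_r^{-C}$ and $H^C$.

Comparisons with thresholds are made from estimates. We take them accurate enough that a quantity *found* to be at least $\rho$ is truly at least $\rho/2$, and one found to be below $\rho$ is truly at most $2\rho$. We argue on the event that all estimates have their stated accuracy.

### 4.1 Choice of the scale

Let $D_r$ consist of the states for which $d_k$ is found to be at least $\rho_r$. Let $S_r$ consist of the states for which both $P\{D_r\prec k\}$ and $P\{k\prec D_r\}$ are found to be at least $\rho_r^2$. Both sequences of sets increase with $r$.

**Lemma 4.**

*(a) $D_r\subset S_r$, and $\sigma_k,\tau_k\ge\rho_r^5$ for $k\in S_r$.*

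*(b) If $k\in S_r\setminus D_{r+1}$, then $\min(n_1,n_2)\le\rho_{r+1}^{1/3}$. We call the regime with the larger $n_m$ dominant at $k$.*

*(c) If $k\notin S_{r+1}$, then $\min\big(P\{S_r\prec k\},P\{k\prec S_r\}\big)\le\rho_{r+1}^{1/4}$.*

**Proof.** (a) For $j\in D_r$, Lemma 2(a) shows that $n_1,n_2,\sigma_j,\tau_j$ are all at least $\rho_r^2H^{-C}$. The state $j$ is visited with probability at least $\kappa_j^{1/2}/H>2\rho_r^2$, so $j\in S_r$. Lemma 2(b) now gives the bounds on $S_r$.

(b) We have $n_1n_2=\kappa_k/(\sigma_k\tau_k)\le H^C\rho_{r+1}\rho_r^{-10}\le\rho_{r+1}^{2/3}$.

(c) Suppose $P\{k\prec S_r\}>\rho_{r+1}^{1/4}$. Then $\nu_m\{k\prec i\}>\rho_{r+1}^{1/4}/(2H)$ for some $m$ and some $i\in S_r$. If $i\notin D_{r+1}$, part (b) shows that $m$ is dominant at $i$ and that $\nu_m\{i\prec D_r\}\ge\rho_r^2/4$. By (4), $P\{k\prec D_{r+1}\}>2\rho_{r+1}^2$. This also holds if $i\in D_{r+1}$.

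In the same way, $P\{S_r\prec k\}>\rho_{r+1}^{1/4}$ implies $P\{D_{r+1}\prec k\}>2\rho_{r+1}^2$. Both together would put $k$ in $S_{r+1}$. ∎

**Step 1 (Scale).** For $r=0,4,8,\dots$, estimate to within $\varepsilon$ the probability of visiting $S_{r+4}$ but not $S_r$. Stop when the estimate is at most $2\varepsilon$. These events are disjoint, so we stop with $r\le4/\varepsilon$. Shift the indices so that the selected $r$ is $0$.

Let $U$ consist of $o$ and the states for which $P\{S_0\prec k\}$ is found to be below $3\rho_1^{1/4}$. Let $W$ consist of $\dagger$ and the states for which $P\{k\prec S_0\}$ is found to be below $3\rho_1^{1/4}$. Forbid every edge from $U$ to $W$ that has an endpoint in $S_4$. A path *survives* if it uses no forbidden edge.

The next lemma provides the gap: an event of probability about $\varepsilon$ becomes negligible at all the scales $\rho_1,\rho_2,\rho_3$.

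**Lemma 5.** *A path survives with probability at least $1-4\varepsilon$. The surviving paths that visit $S_3$ but not $S_1$ have probability at most $2H\rho_4^{1/4}$.*

**Proof.** A path using a forbidden edge $(k,l)$ visits $S_4$. If it also visits $S_0$, then $S_0\prec k$ or $l\prec S_0$. The probability of not surviving is therefore at most $3\varepsilon+H^C\rho_1^{1/4}\le4\varepsilon$.

By Lemma 4(c), every state outside $S_1$ lies in $U\cup W$. Consider a surviving path that avoids $S_1$ and visits $k\in S_3\cap U$. Let $l$ be its first element of $W$ strictly after that visit, and let $l'$ be the preceding state. Then $l'\in U$.

The edge $(l',l)$ is not forbidden, so $l'\notin S_4$. Hence $l'$ comes strictly after $k$, and $l'\notin W$. It follows that $P\{l'\prec S_3\}>\rho_4^{1/4}$, and Lemma 4(c) gives $P\{S_3\prec l'\}\le\rho_4^{1/4}$. Our path belongs to this event. Sum over $l'$. If $k\in S_3\cap W$, apply the same argument backwards along the path. ∎

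### 4.2 The linear programs

Place a *matrix anchor* at each $i\in D_3$, and a *scalar anchor* at each state of
$$R=(S_1\setminus D_2)\cup(S_2\setminus D_3).$$
A state may carry both kinds, and every state of $S_2$ carries at least one. By Lemma 4(b), the non-dominant regime visits any given $k\in R$ with probability at most $\rho_2^{1/3}$.

Link two matrix anchors if the probability of visiting both is found to be at least $\rho_3$. The connected components are called *classes*. For a scalar anchor $k\in S_r\setminus D_{r+1}$, $r\in\{1,2\}$, choose $k^-,k^+\in D_r$ maximizing $P\{k^-\prec k\}$ and $P\{k\prec k^+\}$ up to a factor of two. Put the anchor in the class of $k^-$.

**Lemma 6.** *Two anchors of different classes are both visited with probability at most $\rho_2^{1/4}$.*

**Proof.** For a scalar anchor $k$, the events $k^-\prec k$ and $k\prec k^+$ each have mass at least $\rho_2^3$ in the dominant regime. By (4), $k^-$ and $k^+$ are in the same class. For a matrix anchor put $k^\pm=k$.

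Suppose anchors $k,l$ are both visited with probability greater than $\rho_2^{1/4}$. After exchanging them if necessary, $\nu_m\{k\prec l\}>\rho_2^{1/4}/4$ for some $m$. This regime is dominant at whichever of the two anchors are scalar. By (4), $\nu_m\{k^-\prec l^+\}\ge\rho_2^7>2\rho_3$, so the classes coincide. ∎

We seek a traceless matrix $Z_i$ for each matrix anchor and a number $z_k\in[-1,1]$ for each scalar anchor. They assign *values* to paths:

- a visit $(u,v)$ to a matrix anchor $i$ gives the path $uv$ the value $\alpha(u)^\top Z_i\beta(v)$;
- a scalar anchor $k$ gives a path $x$ through $k$ the value $z_kP(x)$.

Each value is a proposal for the difference between the two regimes' masses on that path.

For a segment $s$, put $\Pi_s=\operatorname{diag}(p_1(s),p_2(s))$, where $p_m(s)$ is the product of the transition probabilities along $s$. For matrix anchors $i,j$ and scalar anchors $k,l$ of one class, we require
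$$\sum_{u,v}\big(|\alpha(u)^\top Z_i\beta(v)|-P(uv)\big)_+\le\rho_4, \tag{6}$$
$$\sum_{u,s,v}\big|\alpha(u)^\top(Z_i\Pi_s-\Pi_sZ_j)\beta(v)\big|\le\rho_4, \tag{7}$$
$$\sum_{u,v}{}'\,\big|\alpha(u)^\top(Z_i-z_kI)\beta(v)\big|\le\rho_2^{1/4}, \tag{8}$$
$$|z_k-z_l|\,P\{k\text{ and }l\text{ are visited}\}\le\rho_2^{1/4}. \tag{9}$$
In (7), $i=j$ is allowed, and $s$ ranges over segments of at least one step from $i$ to $j$ with no interior visit to either. The summand is the difference between the values at the two ends of $s$. In (8), the sum is over first visits to $i$ on paths that also visit $k$.

**Step 2 (Linear programs).** Apply Lemma 3 at every $i\in D_3$, with $\rho=\rho_3$ and $\xi=\rho_4^2$. Write $Z_i=G_i^{-1}Y_iG_i$. The unknowns are the $z_k$ and the traceless matrices $Y_i$. Restrict $Y_i$ to a box of side $\rho_3^{-C}$ large enough to contain $G_i\operatorname{diag}(1,-1)G_i^{-1}$.

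Compute values as $\tilde\alpha^\top Y_i\tilde\beta$, and $P^i$ as $\tilde\alpha^\top\tilde\beta$. This does not require knowledge of $G_i$. In each class, select one matrix anchor $i_0$. Try all $Y_{i_0}$ on a grid of mesh $\rho_4^2$ with $|\det Y_{i_0}+1|\le\rho_4$. Stop when the estimated versions of (6)–(9), with their right sides halved, are feasible in the remaining unknowns.

**Lemma 7.** *Step 2 takes time $\rho_4^{-C}$ and finds a solution of (6)–(9). The solution satisfies*
$$|\det Z_i+1|\le\rho_4\rho_3^{-C}\quad(i\in D_3),\qquad\|Z_i\|\le\rho_2^{-C}\quad(i\in D_2).$$

**Proof.** In (7), each of the visits $(u,sv)$ and $(us,v)$ determines the triple $(u,s,v)$. Substituting $\tilde\alpha,\tilde\beta$ therefore changes each left side by at most $\rho_4^2\rho_3^{-C}$.

Each resulting sum involves at most eight measures that can be evaluated and simulated. Sampling from their sum turns it into an average of convex piecewise linear functions of at most six unknowns. Their bounds and Lipschitz constants are at most $\rho_3^{-C}$. By Hoeffding's inequality on a net, $\rho_4^{-C}$ draws give uniform accuracy $\rho_4/10$. The probabilities in (9) are estimated from data. Each trial is thus a linear program of size $\rho_4^{-C}$, and every feasible point satisfies (6)–(9).

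For feasibility, take $Z_i=\operatorname{diag}(1,-1)$, and $z_k=\pm1$ according to the dominant regime. The left sides of (6) and (7) vanish, and those of (8) and (9) are at most $4\rho_2^{1/3}$. Rounding $Y_{i_0}$ to the grid leaves the program feasible.

Now take any solution and two linked anchors. A path visiting both contains a segment of the kind used in (7), in one direction or the other. For one ordering $(i,j)$, the matrix $\Pi=\sum_s\Pi_s$ therefore has norm at least $\rho_3/(4H)$. By (7) and Lemma 2(c),
$$\|Z_i\Pi-\Pi Z_j\|\le\rho_4\rho_3^{-C}.$$
Since $Z^2=-(\det Z)I$ for traceless $Z$,
$$(\det Z_j-\det Z_i)\,\Pi=Z_i(Z_i\Pi-\Pi Z_j)+(Z_i\Pi-\Pi Z_j)Z_j .$$
Both matrices have norm at most $\rho_3^{-C}$, so their determinants differ by at most $\rho_4\rho_3^{-C}$. Add these differences along at most $H$ links from $i_0$, where $\det Z_{i_0}=\det Y_{i_0}$. The bound on $\|Z_i\|$ for $i\in D_2$ follows from (6) and Lemma 2(c). ∎

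### 4.3 The M-step

For a path $x$ that meets an anchor, let $\zeta(x)$ be its first value, clipped to $[-P(x),P(x)]$. Ties are broken in favor of the matrix anchor. Define nonnegative measures
$$\mu_\pm(x)=\tfrac12\,1\{x\text{ survives}\}\,\Big(P(x)\pm1\{x\text{ visits }S_1\}\,\zeta(x)\Big).$$

**Lemma 8.** *For every state $k$, $\delta_k(\mu_\pm)\le H^C\rho_2^{1/8}$.*

**Proof.** Call an error *small* if it is at most $H^C\rho_2^{1/8}$. We first show that
$$\sum_x|x|\max_{\text{values }V\text{ of }x}|V-\zeta(x)|\quad\text{is small.} \tag{10}$$
Let $\omega(x)\le2P(x)$ be the largest difference between two clipped values of $x$. If all the anchors on $x$ are in one class, consecutive visits to matrix anchors are compared in (7), and scalar values are compared in (8) and (9). Lemma 6 covers the other paths. Thus $\sum_x\omega(x)\le H^C\rho_2^{1/4}$, and $\sum_x|x|\omega(x)$ is small by Cauchy–Schwarz. Also $\sum_{u,v}|uv|^2|\alpha(u)^\top Z_i\beta(v)|\le\rho_3^{-C}$. By (6) and Cauchy–Schwarz, clipping contributes at most $\rho_4^{1/2}\rho_3^{-C}$. This proves (10).

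At any visit, the indicator of survival is a function of $u$ times a function of $v$. Multiplication by it preserves product form and does not increase errors. There are three cases.

*Case 1: $k\in D_3$.* By Lemma 5, (1) and (10), $\mu_\pm^k$ differs by a small error from the survival indicator times $\alpha^\top(I\pm Z_k)\beta/2$. By Lemma 7, replacing $Z_k$ with $Z_k/\sqrt{-\det Z_k}$ adds a small error. The new matrix has eigenvalues $\pm1$, so the two matrices $I\pm Z_k$ then have rank one.

*Case 2: $k\in S_2\setminus D_3$.* Here $k$ carries a scalar anchor. In the same way, $\mu_\pm^k$ differs by a small error from the survival indicator times $(1\pm z_k)P^k/2$. Since $\kappa_k\le H^C\rho_3$, the claim follows from (2).

*Case 3: $k\notin S_2\cup D_3$.* Again $P^k$ is within a small error of $n\bar\alpha\otimes\bar\beta$. By Lemma 4(c), one of $P\{S_1\prec k\}$ and $P\{k\prec S_1\}$ is at most $\rho_2^{1/4}$.

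Suppose it is the first. By (1), we may discard the pasts that meet $S_1$. It then suffices to approximate $1\{v\text{ meets }S_1\}\zeta(uv)$ by $\bar\alpha(u)$ times a function of $v$. If $P\{k\prec S_1\}\le\rho_3^{1/4}$, this term is itself small. Otherwise $n\ge\rho_3^{1/4}$, and $\tau_k\ge\rho_3^{1/4}\rho_1^5H^{-C}$ by Lemmas 2(b) and 4(a). Hence (3) gives
$$\|\alpha_m-n_m\bar\alpha\|=\kappa_k/(n\tau_k)\le\rho_3^{1/3}.$$
Write $v=sv'$, where $s$ ends at the first visit to $S_1$, at a state $i$. By (10), we may replace $\zeta$ by a value at that visit. If $i\notin D_2$, use the scalar value $z_iP^k(u,v)$, which has the required form by (2). If $i\in D_2$, use
$$\sum_{m,m'}(Z_i)_{mm'}\,\alpha_m(u)\,p_m(s)\,\beta_{m'}(v').$$
Since $\sum_sp_m(s)\le1$, replacing $\alpha_m$ with $n_m\bar\alpha$ costs at most $\rho_2^{-C}\rho_3^{1/3}$, which is small.

Suppose instead that $P\{k\prec S_1\}\le\rho_2^{1/4}$. Discard the futures that meet $S_1$. As before, we may assume $P\{S_1\prec k\}>\rho_3^{1/4}$, and then $n_m\|\beta_m-\bar\beta\|\le\rho_3^{1/3}$. Write $u=u's$, where $s$ starts at the last visit to $S_1$, at a state $i$. Scalar values are handled by (2). For $i\in D_2$ the value is
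$$\sum_{m,m'}(Z_i)_{mm'}\,\alpha_m(u')\,p_{m'}(s)\,\beta_{m'}(v).$$
We have $n_{m'}(i)\sum_sp_{m'}(s)\le n_{m'}(k)$ and $n_{m'}(i)\ge\rho_2^C$. Replacing $\beta_{m'}$ with $\bar\beta$ therefore costs at most $\rho_2^{-C}\rho_3^{1/3}$. What remains is a function of $u$ times $\bar\beta(v)$. ∎

**Step 3 (M-step).** Estimate $\mu_\pm[N_e]$ by numbers $y_\pm(e)$, raised to at least $\rho_3$ on admissible edges and set to zero on the others. Return $\mathcal M(y_+)+\mathcal M(y_-)$, divided by its total mass.

**Proof of Proposition 1.** In estimating $\mu_\pm[N_e]$, ignore paths longer than $1/\rho_3$. This costs at most $H^C\rho_3$. The terms involving $P$ or a scalar value are estimated from data. The terms whose first anchor is a matrix anchor are estimated by simulation from $\tilde\alpha^\top\tilde\beta$ at that anchor. Clipping is Lipschitz in both the value and the clipping level, so Lemma 3 gives a total error of at most $H^C\rho_3$.

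By Lemmas 1 and 8, $\|\mu_\pm-\mathcal M(y_\pm)\|\le\varepsilon/2$. By Lemma 5, $\|P-\mu_+-\mu_-\|\le4\varepsilon$. After normalization, the total variation error is at most $5\varepsilon$. The procedure uses $\rho_4^{-C}$ operations and realizations, and this suffices to make all estimates accurate with probability at least $2/3$. Finally, $\rho_4^{-1}\le H^{A^{4/\varepsilon+5}}$. Rescaling $\varepsilon$ completes the proof. ∎

## 5 The limits of polynomial-time fitting

All the reductions follow one scheme. From an instance of an NP-hard problem, of size parameter $J$, we construct a law $P^*$ that can be simulated without knowing a solution. It has polynomially many states, and all holding times are exponential with rate one.

If the instance has a solution, $P^*$ is equal to, or within $e^{-\Omega(J)}$ of, a law in the model with polynomial $\Lambda$. States that a regime never visits are sent directly to absorption in that regime. A sample of polynomial size from $P^*$ is then within $o(1)$ in total variation of a sample from the model.

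From any close fit we read off an exact or approximate solution, which can be checked. A polynomial-time estimator would therefore imply NP = RP. Below, $p_m$ denotes the jump probabilities of the fitted regime $m$.

### 5.1 Three regimes

We use the following theorem of Petrank (1994). For some $c_0>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $c_0$ of the edges monochromatic.

**Proof of Theorem 2(i).** Introduce a state for each edge of the graph. Give each vertex a deterministic route through the states of its edges, with private states before, between and after them, ending in absorption. Under $P^*$, follow the route of a vertex chosen with probability proportional to its degree. Routes of one color in a proper coloring are disjoint before absorption. Thus $P^*$ is a three-regime g-mixture whenever the graph is 3-colorable.

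In a fit of accuracy $\varepsilon$, call a vertex good if its route is followed with probability greater than $1/2$, given its initial state. All but a fraction $O(\varepsilon)$ of the edges have two good endpoints. Color a good vertex by a regime in which every jump on its route has probability greater than $1/2$. Adjacent good vertices receive different colors, because their routes leave a common state in different directions. ∎

### 5.2 A common mixing distribution, and censoring

Call a clause of four literals *balanced* if exactly two are true. For some $c_0>0$, it is NP-hard to distinguish systems in which all clauses can be balanced from systems in which at least a fraction $c_0$ is always unbalanced.

To see this, start from the corresponding statement for 3SAT (Arora et al., 1998). Replace $x\vee y\vee z$ by the three clauses
$$(\bar x,a,b,t),\qquad(y,b,c,t),\qquad(\bar z,c,d,t).$$
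Here $a,b,c,d$ are new variables, and $t$ is common to all clauses. Negating all variables preserves balance, so we may take $t$ true. The three clauses can then be balanced exactly when $x\vee y\vee z$ holds. We also pair every clause with a copy in which all literals are negated. Let $J$ be the resulting number of clauses.

Introduce a state for each clause $c$ and each literal $\ell$, a state $[y]$ for each variable $y$, and absorbing states $\oplus,\ominus$. For a literal $\ell\in c$ with variable $y$, the *route* $(c,\ell)$ is
$$c\to\ell\to[y]\to e(\ell),\qquad\text{where }e(y)=\oplus,\quad e(\bar y)=\ominus .$$

**Lemma 9.** *Suppose $B_m(c,\ell)\ge0$, $\sum_{\ell\in c}B_m(c,\ell)\le\gamma_m(c)$ and $\phi_1+\phi_2=1$. Suppose also that*
$$\sum_{c,m}\Big|\gamma_m(c)-\frac{\phi_m}J\Big|\le\eta,\qquad\sum_{c,\ell}\Big|\sum_mB_m(c,\ell)\,p_m([y],e(\ell))-\frac1{4J}\Big|\le\eta .$$
*Put $B_m(\ell)=\sum_cB_m(c,\ell)$, and declare $y$ true if $B_1(y)\ge B_1(\bar y)$. Then at most a fraction $36\eta$ of the clauses is unbalanced.*

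**Proof.** The total of the $B_m(c,\ell)$ is at most $1+\eta$, and at least $1-\eta$ of it takes the correct exit. Since $p_m([y],\oplus)+p_m([y],\ominus)\le1$, we obtain
$$\sum_{y,m}\min\{B_m(y),B_m(\bar y)\}\le2\eta,\qquad\sum_{c,\ell}\Big|B_1(c,\ell)+B_2(c,\ell)-\frac1{4J}\Big|\le3\eta .$$
The literals $y$ and $\bar y$ occur equally often. Hence $B=B_1+B_2$ satisfies $\sum_y|B(y)-B(\bar y)|\le3\eta$. For a true literal $\ell$,
$$B_2(\ell)\le\min\{B_2(\ell),B_2(\bar\ell)\}+|B(\ell)-B(\bar\ell)| .$$
The mass of regime 1 on false literals and of regime 2 on true literals is therefore at most $5\eta$ in all. Up to a total error of $8\eta$, each true occurrence carries mass $1/(4J)$ of regime 1, and each false occurrence carries mass $1/(4J)$ of regime 2.

In an unbalanced pair, one clause $c$ has at least three true literals and its partner $\bar c$ has at least three false ones. Apart from these errors, $\gamma_1(c)+\gamma_2(\bar c)\ge3/(2J)$, whereas $(\phi_1+\phi_2)/J=1/J$. Each unbalanced pair thus accounts for $1/(2J)$ of a total error of at most $9\eta$. ∎

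**Proof of Theorem 2(ii).** Under $P^*$, follow a uniformly chosen route. If all clauses are balanced, let regime 1 choose between the two true literals of the initial clause, and regime 2 between the two false ones. Each regime then uses only one exit from $[y]$. So $P^*$ is a mixture with $\phi_{i,m}\equiv1/2$.

Given a fit of accuracy $\varepsilon$, put $\gamma_m(c)=\widehat\pi_c\widehat\phi_m$. Let $B_m(c,\ell)$ be the fitted probability of being in regime $m$, following the route as far as $[y]$, and leaving $[y]$. Lemma 9 applies with $\eta=2\varepsilon$. ∎

**Proof of Theorem 2(iii).** A *line* is a sequence of $J$ new states traversed in order. Add a state $s$, two lines leading to $s$, and a line from $s$ to each clause. Let $r_1$ be the jump distribution at $s$ that gives probability $1/2$ to $\oplus$ and $1/(2J)$ to each clause line. Define $r_2$ in the same way with $\ominus$.

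Under $P^*$, start with equal probabilities at $s$ or at the head of one of its two incoming lines. A path from incoming line $m$ uses $r_m$. A path starting at $s$ uses $(r_1+r_2)/2$. At a clause, choose one of its routes uniformly. Observation ends at $T=3J/2$.

If all clauses are balanced, use the regimes of part (ii), with $r_m$ at $s$. Assign incoming line $m$ to regime $m$, and put $\phi_{s,m}=1/2$. This mixture differs from $P^*$ only when a path from an incoming line reaches a clause. That requires $2J$ jumps by time $T$ and has probability $e^{-\Omega(J)}$.

Take a fit of accuracy $\varepsilon$, and let $\eta=C\varepsilon+e^{-\Omega(J)}$. Condition on starting in incoming line $m$ and leaving $s$ by time $T$. The fitted distribution $\tilde r_m$ of the first jump from $s$ is then within $\eta$ of $r_m$. Both $\tilde r_1$ and $\tilde r_2$ lie on the segment joining $p_1(s,\cdot)$ and $p_2(s,\cdot)$. After relabeling the regimes,
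$$p_1(s,\cdot)=\tilde r_1+t(\tilde r_1-\tilde r_2)\quad\text{for some }t\ge0 .$$
Nonnegativity at $\ominus$ gives $t(1/2-2\eta)\le\eta$. Thus $\|p_1(s,\cdot)-r_1\|=O(\eta)$, and likewise for regime 2.

Now condition on starting at $s$, and put $\gamma_m(c)=2\widehat\phi_{s,m}\,p_m(s,\text{line of }c)$. Let $B_m(c,\ell)$ be twice the probability of being in regime $m$, following the line and the route as far as $[y]$, and leaving $[y]$ by time $T$. The destination of a jump is independent of its time. Under $P^*$, these routes are completed except with probability $e^{-\Omega(J)}$. Lemma 9 therefore applies with $\phi_m=\widehat\phi_{s,m}$ and error $O(\eta)$. Sufficiently accurate values of the $B_m$ are obtained by simulating the fit. ∎

**Proof of Corollary 1.** We use the usual bracketing argument (Wong and Shen, 1995). Round all $\pi_i\phi_{i,m}$ and $q_{ij,m}$ up to multiples of $\gamma$. The density $f_\theta$ of one realization is at most $\bar f_\theta$, defined as $e^{w\gamma T}$ times the density at the rounded values. The mass of $\bar f_\theta$ is at most $e^{w\gamma T}(1+2w\gamma)$.

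Put $c=\varepsilon_0^2/4$, and choose $\gamma$ of order $1/(w(1+T))$ so that this mass is at most $1+c^2$. If $d_{TV}(\mathbb P_\theta,\mathbb P_{\theta^0})>\varepsilon_0$, then
$$\int(\bar f_\theta f_{\theta^0})^{1/2}\le1-\varepsilon_0^2/2+c=1-c .$$
There are $\gamma^{-O(w^2)}$ functions $\bar f_\theta$. By Markov's inequality, the probability that some such $\theta$ has $\log L(\theta)\ge\log L(\theta^0)-cK$ is at most $\gamma^{-O(w^2)}e^{-cK/2}$. This is below $1/12$ for a polynomial $K$. The algorithm would then contradict Theorem 2(iii). ∎

### 5.3 Dependence on the accuracy

The last construction transmits a constraint on the regimes across a region that realizations almost never cross.

**Proof of Theorem 3.** Consider constraints on triples of literals $(\ell_+,\ell_-,\ell_*)$ of the form
$$\ell_+=\ell_-\quad\text{or}\quad\ell_+=\ell_* .$$
This says that $\bar\ell_+,\ell_-,\ell_*$ are not all equal, so satisfiability is NP-hard (Schaefer, 1978). Let $J$ exceed the numbers of variables and constraints. We identify the regimes 1 and 2 with the truth values 1 and 0.

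*Construction.* Each constraint has *cells* $0,\dots,J$. A cell has a top state at level $0$ and a bottom state at level $2J$. They are joined by two lanes, $+$ and $-$, each with one state at every intermediate level.

A walk moves with probability $1/J$ to the same position in a uniformly chosen adjacent cell. Otherwise it moves down with probability $2/3$ and up with probability $1/3$, except that from the top it moves down. On leaving the top or bottom for a lane, it chooses the lane by a fair coin. A downward move from the bottom is absorption.

Mark the midpoints of lanes $+$ and $-$ in cell $0$ with $\ell_+$ and $\ell_-$. Mark the midpoint of lane $+$ in cell $J$ with $\ell_*$. Give each literal $\ell$ a deterministic route through all the states marked $\bar\ell$. Let the routes of $\ell$ and $\bar\ell$ share one further state. All shared states on a route are preceded and followed by private states, and the route ends in absorption. Under $P^*$, choose uniformly among the literals and the tops of the cells, and follow the corresponding route or walk.

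*A solution gives a mixture.* Assign each route to the regime given by its literal's value. Then consider each constraint.

If $\ell_+=\ell_-$, assign the walks starting in cells below $J/2$ to regime $\ell_+$, and the others to regime $\ell_*$. Both regimes use the walk's transitions wherever a route does not prescribe otherwise. A conflict requires at least $J/2$ changes of cell, which has probability $e^{-\Omega(J)}$.

If $\ell_+=\ell_*\ne\ell_-$, let regime $\ell_\pm$, with weight $1/2$, be the walk conditioned to avoid all midpoints of lane $\mp$. This conditioned walk is Markov, by Doob's transform. Visiting midpoints of both lanes requires climbing $J$ levels, so the error is again $e^{-\Omega(J)}$. Wherever the conditioning event is possible, its probability is at least $e^{-O(J)}$. The conditioned mean absorption time is therefore $O(J^2)$.

*A fit gives a solution.* Let $\widehat\nu_1+\widehat\nu_2$ be the fitted law of the sequence of states, within $\varepsilon$ of $P^*$. Put $f=\widehat\nu_1/(\widehat\nu_1+\widehat\nu_2)$, with $0/0=0$.

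Each route is followed with probability $1-J^C\varepsilon$ by some regime, which we take as the value of its literal. Opposite literals receive opposite values because their routes cross. At a state marked $\ell$, regime $\bar\ell$ almost always leaves the walk. So on walks through this state, $f$ equals the value of $\ell$ up to an error $J^C\varepsilon$ in $L^1(P^*)$.

Split the walks through a state $k$ at their first visit. On these walks, call $k$

- *forward* if $f$ is within $\eta_0=J^C\sqrt\varepsilon$ of a function of the future;
- *backward* if $f$ is within $\eta_0$ of a function of the past;
- *flat* if $f$ is within $\eta_1=J^C\eta_0$ of a constant, called its height.

Distances are in $L^1(P^*)$. Marked states have all three properties.

Every unmarked state is forward or backward. Indeed, $P^*$ has product form there. Apply (2) and (3) to the fit, counting first visits only, so that $n\le1$. The first paragraph of the proof of Lemma 1 gives $n_1n_2\sigma\tau/n\le8\varepsilon$. One of the two quantities in (3) is thus at most $\sqrt{8\varepsilon}$. If it is the first, $f$ is within $O(\sqrt\varepsilon)$ of $n_1\beta_1/(n_1\beta_1+n_2\beta_2)$. If it is the second, $f$ is within $O(\sqrt\varepsilon)$ of $\alpha_1/(\alpha_1+\alpha_2)$.

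With probability at least $J^{-C}$, a walk starts in a prescribed cell, descends a prescribed lane to a prescribed level, and then moves to a prescribed adjacent cell. This has three consequences, with $\eta_2=J^C\eta_1$.

1. *A forward state $k$ immediately above a backward state $l$ is flat.* With probability at least $J^{-C}$, the walk first reaches $l$ from an adjacent cell, before visiting $k$, and then steps up to $k$. On this event, $f$ is close both to a function of the past at $l$ and to a function of the future at $k$. These are independent, and the future has its unconditional law. The second function is therefore nearly constant.

2. *Flat states on the same lane, in the same or adjacent cells, have heights within $\eta_2$.* They are visited together with probability at least $J^{-C}$. Tops and bottoms count as belonging to both lanes.

3. *If a cell has flat states whose heights differ by at least $1/2$, then the top of the next cell is forward and its bottom is backward.* Walks starting at that top have the same past and reach either flat state with probability at least $J^{-C}$. So the top is not backward when $\eta_2$ is small. Walks reach the bottom after either flat state with probability at least $J^{-C}$, and then have the same law for their future. So the bottom is not forward.

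Choose $\varepsilon=J^{-C}$ so small that $(J+1)\eta_2<1/4$, and suppose $\ell_+\ne\ell_-$. We claim that cell $y$ has a flat state on each lane $\pm$, with height within $y\eta_2$ of $\ell_\pm$. This holds for $y=0$. If it holds for $y$, then by item 3 each lane of cell $y+1$ contains a forward state immediately above a backward one. Items 1 and 2 give the claim for $y+1$.

In cell $J$, item 2 compares the flat state on lane $+$ with the state marked $\ell_*$. It gives $\ell_*=\ell_+$, so every constraint is satisfied. ∎

## 6 Concluding remarks

We showed that a two-regime g-mixture observed until absorption can be fitted to any fixed accuracy in polynomial time, without separation, rank or identifiability conditions. Unless NP = RP, each of the three features of this setting is needed. The dependence of the mixing distribution on the initial state thus has a computational role: the larger model can be fitted, while its constrained submodel is hard to fit.

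The results have limitations. Theorem 1 concerns the law of the fitted mixture, and it determines the individual regimes only to the extent that this law does. Its sample size and running time are far too large for practical use. Theorem 3 excludes polynomial dependence on $1/\varepsilon$, but it leaves open whether the exponent of $w$ can be made independent of $\varepsilon$. The negative results are worst-case statements about mixtures with many states and many zero intensities. It would be useful to know which state diagrams admit efficient fitting with censoring or with more regimes.
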